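# Sharp Rates for Online Pairwise Learning Algorithms with Convex Loss Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unregularized online pairwise learning in a reproducing kernel Hilbert space (RKHS). The loss is convex, its derivative grows with exponent $q\ge0$, and the approximation error decays with exponent $\beta\in(0,1]$. Lin, Lei, Zhang and Zhou proved the rate $T^{-\beta/(q+1+2\beta)}\log T$ for the last iterate. Under the same assumptions we prove the strictly faster rate $T^{-\beta/m_1}$, where $m_1=\max\{1+\beta+q(1-\beta),(q+1)/2\}$, and show that it is optimal for polynomially decaying stepsizes. We also show that the minimax rate over all estimators is $T^{-\beta/m_*}$, where $m_*=\beta+\max\{1,(q+1)(1-\beta)/2\}$. A weighted average of the iterates attains it, and so does the last iterate when the derivative of the loss satisfies a doubling condition. Upper and lower bounds match up to logarithmic factors.

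**Keywords:** Learning theory; Online learning; Pairwise learning; Minimax rates

## 1 Introduction

In classification and regression, a predictor is charged for its error on one example at a time. In pairwise learning, a predictor $f:X^2\to\mathbb R$ is charged $V(r(y,y'),f(x,x'))$ on two examples $(x,y)$ and $(x',y')$. Here $V$ is a loss function, and the reducing function $r$ combines the two outputs. Three instances are standard.

1. Pairwise regression uses $r(y,y')=y-y'$ and $V(y,a)=|y-a|^p$.
2. Metric learning uses $r=\pm1$, according to whether the labels agree, and a hinge-type loss.
3. Ranking uses $r(y,y')=\operatorname{sign}(y-y')$ and $V(y,a)=(1-ya)_+^p$.

A batch method works with about $T^2$ pairs at once. The online method studied here pairs each new example with the earlier ones and takes one subgradient step. The current predictor depends on those earlier examples, so the step is a biased estimate of a population subgradient step.

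To our knowledge, the best bound for this method with general convex losses is that of Lin, Lei, Zhang and Zhou [9]. We improve its exponent for every $(q,\beta)$ and prove that the new exponent is exact. We then determine the minimax exponent under the same assumptions. Logarithms are omitted in the table.

| | Rate | $q=0,\ \beta=1$ | $q=1,\ \beta=1$ | $q=1,\ \beta=\frac12$ |
|---|---|---|---|---|
| Last iterate [9] | $T^{-\beta/(q+1+2\beta)}$ | $T^{-1/3}$ | $T^{-1/4}$ | $T^{-1/6}$ |
| Last iterate (sharp) | $T^{-\beta/m_1}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/4}$ |
| Weighted average (minimax) | $T^{-\beta/m_*}$ | $T^{-1/2}$ | $T^{-1/2}$ | $T^{-1/3}$ |

The first upper bound rests on showing that the iterates stay at the scale of a regularized population minimizer. The second controls the bias through a Moreau envelope of the loss. It then uses the small norms of the early iterates to return from the envelope to the loss itself.

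## 2 Main Results with Discussions

Let $X$ be a separable metric space, let $Y\subseteq\mathbb R$, and let $z_t=(x_t,y_t)$, $t\ge0$, be independent draws from a Borel probability measure $\rho$ on $Z=X\times Y$. The loss $V:\mathbb R^2\to\mathbb R_+$ is convex in its second variable, with left derivative $V'_-$. The generalization error
$$\mathcal E(f)=\iint V(r(y,y'),f(x,x'))\,d\rho(z)\,d\rho(z')$$
is assumed to attain its minimum $\mathcal E^*$ over measurable functions. Write $\mathcal A(f)=\mathcal E(f)-\mathcal E^*$. Let $K$ be a Mercer kernel on $X^2$, with RKHS $\mathcal H_K$ and balls $B_R=\{f:\|f\|_K\le R\}$.

**Algorithm 1.** *Set $f_1=0$, $\eta_t=\eta_1t^{-\theta}$, and*
$$f_{t+1}=f_t-\frac{\eta_t}{t}\sum_{j=0}^{t-1}V'_-(r(y_t,y_j),f_t(x_t,x_j))K_{(x_t,x_j)},\qquad t\ge1.$$

This is the algorithm of [9] with the index shifted by one, so that $f_T$ uses $T$ examples. Assumptions 2.1 and 2.4 are also those of [9].

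**Assumption 2.1.** *There are constants $q\ge0$, $\kappa\ge1$ and $c_q,|V|_0>0$ such that, for all arguments,*
$$V(r(y,y'),0)\le|V|_0,\qquad |V'_-(r(y,y'),a)|\le c_q(1+|a|^q),\qquad \|K_{(x,x')}\|_K\le\kappa .$$

**Definition 2.2.** *The approximation error is $\mathcal D(\lambda)=\inf_{f\in\mathcal H_K}\{\mathcal A(f)+\lambda\|f\|_K^2\}$. It determines the radii*
$$D_t=\big(1+t^{1-\theta}\mathcal D(t^{\theta-1})\big)^{1/2},\qquad N_T=\min\Big\{T^{\frac{1-\theta}2},\ D_T+\sum_{t\le T}D_t^q\,t^{-\theta-\frac12}\Big\}.$$

**Theorem 2.3.** *Under Assumption 2.1, let $0<\theta<1$, $\theta\ge\frac{q-1}{q+1}$, and*
$$0<\eta_1\le\min\Big\{\frac{\sqrt{1-\theta}}{2\sqrt2\,c_q\kappa^{q+1}},\ \frac{1-\theta}{4|V|_0}\Big\}.\tag{2.1}$$
*Then, with $C$ depending only on $q,c_q,\kappa,|V|_0,\theta,\eta_1$,*
$$\mathbb E\mathcal A(f_T)\le C\Big\{T^{\theta-1}N_T^2+\big(T^{-1/2}N_T^{q+1}+T^{-\theta}N_T^{2q}\big)\log(eT)\Big\}.$$

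Explicit rates follow when $\mathcal D$ decays polynomially.

**Assumption 2.4.** *There are $\beta\in(0,1]$ and $c_\beta>0$ with $\mathcal D(\lambda)\le c_\beta\lambda^\beta$ for all $\lambda>0$.*

Throughout, we put
$$m_1=\max\Big\{1+\beta+q(1-\beta),\frac{q+1}2\Big\},\qquad m_*=\beta+\max\Big\{1,\frac{(q+1)(1-\beta)}2\Big\},$$
$$\alpha=\beta(1-\theta),\qquad \gamma=\tfrac12(1-\beta)(1-\theta).$$

**Corollary 2.5.** *Under Assumptions 2.1 and 2.4, take $\theta=1-1/m_1$ and $\eta_1$ as in (2.1). Then $\mathbb E\mathcal A(f_T)=O(T^{-\beta/m_1}\log T)$ if $\beta<1$, and $\mathbb E\mathcal A(f_T)=O(T^{-1/m_1}\log^{2q+2}T)$ if $\beta=1$.*

To go further, we use an average that favors early iterates:
$$\bar f_T=\sum_{t=1}^T\omega_{t,T}f_t,\qquad \omega_{t,n}=\frac{t^{\theta-1}}{\sum_{j=1}^nj^{\theta-1}}.$$
We also consider the doubling condition
$$|V'_-(r(y,y'),a)|\le c_d\big(1+|V'_-(r(y,y'),a/2)|\big)\qquad\text{for all }y,y',a.\tag{2.2}$$
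It holds for Lipschitz losses. For bounded $r$ it also holds for $|y-a|^p$ and $(1-ya)_+^p$, $p\ge1$.

**Theorem 2.6.** *Under Assumptions 2.1 and 2.4, let $1-1/m_*\le\theta<1$. There are $c,C>0$, depending only on $\theta$ and the constants in the hypotheses, with the following property. Let $\delta\in(0,1)$, $\ell=\log(eT/\delta)$ and $0<\eta_1\le c\,\ell^{-(2q+5)}$. Then there is an event $\Omega$ of probability at least $1-\delta$ such that:*

*(I) on $\Omega$, $\ \mathcal A(\bar f_T)\le C\eta_1^{-1}\ell^3\,T^{-\alpha}$;*

*(II) if (2.2) holds, then $\mathbb E[\mathcal A(f_T)\mathbf 1_\Omega]\le C\eta_1^{-1}\ell^2\,T^{-\alpha}$.*

*For $\theta=1-1/m_*$ the exponent is $\alpha=\beta/m_*$.*

The proof also gives $\max_{t\le T}\|f_t\|_K\le R_T$ on $\Omega$, for an explicit $R_T=O(\ell\sqrt T)$. Take $\delta=T^{-q-2}$ and replace the output by $0$ when its norm exceeds $R_T$. Since $\mathcal A(f)=O(1+\|f\|_K^{q+1})$, both bounds then hold in expectation without reference to $\Omega$. If $\theta\ge\frac{q-1}{q+1}$, Lemma 3.1 makes the replacement unnecessary.

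Both exponents are exact. Let $\mathcal P_{q,\beta}$ be the class of problems $(\rho,r,V,K)$ satisfying Assumptions 2.1 and 2.4 with $|V|_0=c_q=\kappa=c_\beta=1$.

**Theorem 2.7.** *Let $q\ge0$ and $\beta\in(0,1]$. The following hold for all large $T$, with $c>0$ independent of $T$.*

*(I) For any fixed $\theta\in(0,1)$ and $\eta_1>0$,*
$$\sup_{\mathcal P_{q,\beta}}\mathbb E\mathcal A(f_T)\ge c\,\big(T^{-\alpha}+T^{-\theta+2q\gamma}\big),$$
*and the supremum tends to infinity if $\theta<\frac{q-1}{q+1}$. In all cases it is at least $cT^{-\beta/m_1}$.*

*(II) There are $r,V,K$ such that every estimator $\hat f$ based on $T$ examples has $\mathbb E\mathcal A(\hat f)\ge cT^{-\beta/m_*}$ for some $\rho$ with $(\rho,r,V,K)\in\mathcal P_{q,\beta}$. The estimator need not take values in $\mathcal H_K$, and $V$ satisfies (2.2) with $c_d=2^q$.*

Two special cases follow from Corollary 2.5 and Theorem 2.6(II), respectively. In both, $r$ and $K$ are bounded, Assumption 2.4 holds, and $\theta=\beta/(1+\beta)$.

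**Corollary 2.8 (Hinge loss).** *With $\eta_1$ as in (2.1), $\mathbb E\mathcal A(f_T)=O(T^{-\beta/(1+\beta)}\log^2T)$.*

**Corollary 2.9 (Power losses).** *Let $V(y,a)$ be $|y-a|^p$ or $(1-ya)_+^p$ with $1<p\le2$. With $\eta_1=c\log^{-(2p+3)}(eT)$ and $c$ small, $\mathbb E\mathcal A(f_T)=O(T^{-\beta/(1+\beta)}\log^{2p+5}T)$.*

**Discussions.** We first compare with [9, Theorem 2.3]. Put $a=\theta-q(1-\theta)$. That theorem requires $a\ge0$ and gives
$$O\big(\mathcal D(T^{\theta-1})+T^{\theta-1}+T^{-a/2}\log T\big).$$
Inserting only the trivial bound $D_t^2\le1+|V|_0t^{1-\theta}$ into the sum defining $N_T$, Theorem 2.3 already replaces the last term by $T^{-a}\log^2T$. It also allows a wider range of stepsizes.

For pointwise learning, the rate $T^{-\beta/(1+\beta)}\log T$ appears in [10], and [9] attributed the slower pairwise rate to the bias of the gradients. Our lower bounds are pointwise problems written in pairwise form. Under Assumptions 2.1 and 2.4, the bias therefore costs nothing in the exponent.

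Among other results, [6, 16] obtain $T^{-1/2}$ for averages of projected iterates on a bounded domain. For smooth losses with a minimizer in $\mathcal H_K$, [18] gives $T^{\epsilon-1/6}$, and a regularized scheme has exponent $\beta/(2\beta+2)$ in [4]. For least squares, [17] gives the exponent $\min\{\beta/(1+\beta),1/3\}$, and Chen and Lei [3] approach $1/2$ by showing that the iterates are almost bounded. Faster least squares rates hold under further structure [2]. Corollary 2.9 does not need a quadratic loss. The recent last-iterate bounds of [14] allow linearly growing gradients, but assume unbiased gradients and an attained minimum.

Several of our tools are borrowed. Lemma 3.1 refines an induction in [9], and Proposition 3.5 adapts the suffix averaging of [11]. Uniform convergence on a well-chosen ball was used for unprojected gradient descent in [1]. Lemma 3.3 combines offset symmetrization [8] with sup-norm chaining as in [12]. Bounding a population Moreau envelope by an empirical loss is the idea of [19], where the features are Gaussian. The divergence example follows the mechanism of [5].

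## 3 Proofs

Let $\mathcal F_t=\sigma(z_0,\dots,z_{t-1})$, and define measures on $Z^2$ by
$$P=\rho\otimes\rho,\qquad \widetilde P_t=\rho\otimes\frac1t\sum_{j<t}\delta_{z_j},\qquad \widehat P_t=\delta_{z_t}\otimes\frac1t\sum_{j<t}\delta_{z_j}.$$
We write $V(f)$ for the function $(z,z')\mapsto V(r(y,y'),f(x,x'))$, and define $V'(f)$ likewise from $V'_-$. Inequalities between such functions are pointwise. Thus $PV(f)=\mathcal E(f)$, and $\widetilde P_tV(f)$ is the partial generalization error of [9]. For $\mathcal F_t$-measurable $h$ we have $\mathbb E[\widehat P_th\mid\mathcal F_t]=\widetilde P_th$. Since $\mathcal H_K$ is separable, the suprema below are measurable on the completed probability space.

The symbols $\lesssim$ and $\asymp$ hide constants that depend on $\theta$ and on the constants in the hypotheses. Dependence on $\eta_1$ is allowed only in Proposition 3.4 and Sections 3.4 and 3.6.

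### 3.1 Bounding the learning sequence

Put $v_t=V'(f_t)$. Expanding the square and using the reproducing property gives, for every $u\in\mathcal H_K$,
$$\|f_{t+1}-u\|_K^2\le\|f_t-u\|_K^2+\widehat P_t\big[2\eta_tv_t(u-f_t)+\eta_t^2\kappa^2v_t^2\big].\tag{3.1}$$
The growth condition and the monotonicity of $V'$ give, for $h\ge1$,
$$|V'(a)|>2c_qh^q\quad\Longrightarrow\quad |a|>h\ \text{ and }\ aV'(a)>0.\tag{3.2}$$

**Lemma 3.1.** *Under the assumptions of Theorem 2.3, $\|f_t\|_K^2\le(t-1)^{1-\theta}$, and $\eta_t\kappa^2|v_t|\le\frac34|f_t|$ wherever $|f_t|\ge\kappa$.*

*Proof.* The first claim holds for $t=1$. Assume it for $t$, and consider a point where $|f_t|=\kappa s$ with $s\ge1$. Then $s\le t^{(1-\theta)/2}$, so $s^{q-1}\le t^\theta$ by the condition on $\theta$. Hence
$$\eta_t\kappa^2|v_t|\le2\eta_1c_q\kappa^{q+1}\cdot\kappa s\le|f_t|/\sqrt2,$$
which gives the second claim.

Now take $u=0$ in (3.1). Where $|v_t|>2c_q\kappa^q$, the integrand is nonpositive by (3.2) and the second claim. Elsewhere we use $-v_tf_t\le V(0)-V(f_t)\le|V|_0$, so by (2.1) the integrand is at most
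$$2\eta_t|V|_0+4\eta_t^2c_q^2\kappa^{2q+2}\le(1-\theta)t^{-\theta}\le t^{1-\theta}-(t-1)^{1-\theta}.$$
This proves the first claim for $t+1$. □

### 3.2 From partial generalization error to generalization error

Let $\Delta_t(R)=\sup_{f\in B_R}|(P-\widetilde P_t)V(f)|$.

**Lemma 3.2.** *For $R,p\ge1$, $\|\Delta_t(R)\|_{L^p}\lesssim R^{q+1}\sqrt{p/t}$. If $N\ge1$ and a random $f\in\mathcal H_K$ satisfies $\mathbb E\|f\|_K^{2q+4}\le N^{2q+4}$, then $\mathbb E|(P-\widetilde P_t)V(f)|\lesssim N^{q+1}/\sqrt t$.*

*Proof.* By [9, Lemma 3.4], each of the two suprema $\sup_{B_R}\pm(P-\widetilde P_t)V(f)$ has mean at most $2c_q\kappa R(1+\kappa^qR^q)/\sqrt t$. Changing one example changes it by $O(R^{q+1}/t)$, so McDiarmid's inequality gives the first claim.

For the second, split according to the dyadic size of $\|f\|_K/N$. The Cauchy–Schwarz and Markov inequalities bound the expectation by
$$\mathbb E\Delta_t(N)+\sum_{j\ge0}\|\Delta_t(2^{j+1}N)\|_{L^2}\,2^{-j(q+2)}\lesssim N^{q+1}/\sqrt t.\qquad\square$$

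Theorem 2.6 needs a bound that involves the slopes actually met by $f$. For a convex loss $\Psi$, define
$$\Gamma_t(\Psi,\nu,R)=\sup_{f\in B_R}\Big(|(P-\widetilde P_t)\Psi(f)|-\nu(P+\widetilde P_t)\Psi'(f)^2\Big)_+ .$$

**Lemma 3.3.** *If $\Psi$ satisfies Assumption 2.1, $R\ge1$, $\nu>0$ and $p\ge\log(et)$, then*
$$\|\Gamma_t(\Psi,\nu,R)\|_{L^p}\lesssim\nu+\frac{p^3R^2}{\nu t}.$$

The proof is in Appendix A.

### 3.3 Two useful propositions

Since $D_t^2=1+\inf_f\{t^{1-\theta}\mathcal A(f)+\|f\|_K^2\}$, the sequence $D_t$ is nondecreasing and $D_t^2/t$ is nonincreasing. We fix deterministic $u_t\in\mathcal H_K$ with
$$t^{1-\theta}\mathcal A(u_t)+\|u_t\|_K^2\le D_t^2.\tag{3.3}$$

**Proposition 3.4.** *Under the assumptions of Theorem 2.3, $\big\|\|f_t\|_K\big\|_{L^{2p}}\le C_pN_T$ for all $p\ge1$ and $t\le T$.*

*Proof.* Constants in this proof may depend on $p$. Set $n_0=T$. Let $n_{i+1}$ be the largest $t\ge1$ with $D_t\le D_{n_i}/2$, or $0$ if there is none, in which case we stop. Then $n_{i+1}\le n_i/4$ and $\sum_iD_{n_i}\le2D_T$.

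Fix a block $I=(s,n]=(n_{i+1},n_i]$, and put
$$D=D_n,\quad u=u_n,\quad L=2c_q(4\kappa D)^q,\quad d_t=\max\{D,\|f_t-u\|_K\},\quad h_t=u+\frac D{d_t}(f_t-u).$$
Note that $h_t\in B_{2D}$, and that $D\le2D_t$ for $t\in I$.

Let $\bar v_t$ be $v_t$ truncated to $[-L,L]$. Where $|v_t|>L$, (3.2) gives $|f_t|>4\kappa D\ge4|u|$. There $v_t$ has the sign of $f_t-u$, and $|f_t-u|\ge\frac34|f_t|\ge\eta_t\kappa^2|v_t|$ by Lemma 3.1. So $x\mapsto-2x|f_t-u|+\eta_t\kappa^2x^2$ decreases on $[0,|v_t|]$, and replacing $v_t$ by $\bar v_t$ can only increase the integrand in (3.1).

The truncated derivative is nondecreasing and agrees with $V'$ at $h_t$, which lies between $u$ and $f_t$. Therefore
$$\bar v_t(u-f_t)\le V'(h_t)(u-f_t)\le\frac{d_t}D\big(V(u)-V(h_t)\big).$$
The variables $\zeta_t=(\widehat P_t-\widetilde P_t)(V(u)-V(h_t))$ are martingale differences with $|\zeta_t|\le2\kappa LD$, and (3.1) becomes
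$$\|f_{t+1}-u\|_K^2\le\|f_t-u\|_K^2+\frac{2\eta_td_t}D\big(\mathcal A(u)+2\Delta_t(2D)+\zeta_t\big)+\eta_t^2\kappa^2L^2.$$
Let $M=\max_{s<t\le n+1}d_t$, which is bounded by Lemma 3.1. Summing gives
$$M^2\le d_{s+1}^2+\frac{2M}D\sum_{t\in I}\eta_t\big(\mathcal A(u)+2\Delta_t(2D)\big)+\frac2D\max_{m\in I}\Big|\sum_{s<t\le m}\eta_td_t\zeta_t\Big|+\kappa^2L^2\sum_{t\in I}\eta_t^2.$$

Put $\Sigma=\sum_{t\in I}t^{-\theta-1/2}$ and $Q=D+L\Sigma$. For each $t\in I$, at least $t/2$ elements of $I$ are at most $2t$. Hence $t^{1/2-\theta}\lesssim\Sigma$ and $\sum_I\eta_t^2\lesssim\Sigma^2$.

Take $L^p$ norms in the bound for $M^2$. For the second term use Cauchy–Schwarz, (3.3) and Lemma 3.2. For the third use the Burkholder–Davis–Gundy inequality. This yields
$$\|M\|_{L^{2p}}^2\le\|d_{s+1}\|_{L^{2p}}^2+CQ\|M\|_{L^{2p}}+CQ^2,$$
so $\|M\|_{L^{2p}}\le\|d_{s+1}\|_{L^{2p}}+C'Q$. Thus, for $s<t\le n+1$,
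$$\big\|\|f_t\|_K\big\|_{L^{2p}}\le\big\|\|f_{s+1}\|_K\big\|_{L^{2p}}+C''\Big(D_n+\sum_{j\in I}D_j^qj^{-\theta-1/2}\Big).$$
Adding over the blocks gives the second bound in the minimum defining $N_T$. Lemma 3.1 gives the first. □

**Proposition 3.5.** *Let each $g_t\in\mathcal H_K$ be bounded and $\mathcal F_t$-measurable. Suppose that, whenever $n/2\le k\le t\le n$, the sequence $(g_t)$ satisfies (3.1) in place of $(f_t)$ for $u\in\{u_n,g_k\}$, and*
$$\mathbb E|(P-\widetilde P_t)V(g_k)|\le b,\qquad \eta_t\,\mathbb E\widetilde P_tV'(g_t)^2\le b.$$
*Then*
$$\mathbb E\mathcal A(g_n)\le\mathcal A(u_n)+\frac{\mathbb E\|g_{\lceil n/2\rceil}-u_n\|_K^2}{n\eta_n}+C\kappa^2b\log(en).$$

*Proof.* Put $b'=(2+\kappa^2/2)b$. By (3.1) and convexity, for $u\in\{u_n,g_k\}$,
$$2\eta_t\mathbb E[\mathcal A(g_t)-\mathcal A(u)]\le\mathbb E\|g_t-u\|_K^2-\mathbb E\|g_{t+1}-u\|_K^2+2\eta_tb'.$$
Let $H_k=\sum_{t=k}^n\eta_t$ and $S_k=H_k^{-1}\sum_{t=k}^n\eta_t\mathbb E\mathcal A(g_t)$. Summing with $u=u_n$ bounds $S_{\lceil n/2\rceil}$ by $b'$ plus the first two terms of the claim. Summing with $u=g_k$ gives $S_k\le\mathbb E\mathcal A(g_k)+b'$, whence
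$$H_{k+1}S_{k+1}=H_kS_k-\eta_k\mathbb E\mathcal A(g_k)\le H_{k+1}S_k+\eta_kb'.$$
So $S_{k+1}\le S_k+2b'/(n-k)$. Iterating up to $S_n=\mathbb E\mathcal A(g_n)$ finishes the proof. □

### 3.4 Estimating excess generalization error

*Proof of Theorem 2.3.* By Proposition 3.4, Lemma 3.2 and the growth condition, Proposition 3.5 applies with $g_t=f_t$, $n=T$ and
$$b\lesssim T^{-1/2}N_T^{q+1}+T^{-\theta}N_T^{2q}.$$
Since $\mathcal D\le|V|_0$, we have $D_T\lesssim N_T$. By (3.3) and Proposition 3.4, the other two terms are $O(T^{\theta-1}N_T^2)$. □

*Proof of Corollary 2.5.* The choice of $\theta$ gives $\theta\ge\frac{q-1}{q+1}$ and $(q-1)\gamma\le\theta-\frac12$. Since $D_t\lesssim t^\gamma$, we get $N_T\lesssim T^\gamma+\sum_{t\le T}t^{\gamma-1}$. This is $O(T^\gamma)$ if $\beta<1$ and $O(\log T)$ if $\beta=1$. Finally, $\theta-1+2\gamma=-\alpha$, and both $(q+1)\gamma-\frac12$ and $2q\gamma-\theta$ are at most $-\alpha$. □

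### 3.5 Proof of Theorem 2.6

The condition $\theta\ge1-1/m_*$ says that $\alpha\le\theta$ and $(q-1)\gamma\le\theta$. In particular $\alpha\le\frac12$. Put $c_0=1+2\sqrt{1+c_\beta}$ and
$$R_t=4c_0\ell t^\gamma,\qquad G_t=4^{q+1}c_q(2\kappa R_t)^q,\qquad \mu_t=\frac{\theta\,t^{-\theta}}{1+G_1^2},\qquad \epsilon_t=\ell^{2q+5}t^{-\alpha}.$$
Then $|V'(f)|\le G_t$ for $f\in B_{R_t}$, and
$$\mu_tG_t\le\tfrac\theta2t^\gamma,\qquad \mu_tG_1^2\le t^{-\theta},\qquad \frac{\ell^3R_t^2}{t\mu_t}\asymp\epsilon_t.\tag{3.4}$$
By (3.3), $\|u_t\|_K\le\sqrt{1+c_\beta}\,t^\gamma$ and $\mathcal A(u_t)\lesssim t^{-\alpha}$.

We use the Moreau envelope $V_\mu(a)=\min_d\{V(a-d)+d^2/(2\mu)\}$. It is convex and differentiable in $a$, and nonincreasing in $\mu$. The minimum is attained at $d=\mu V_\mu'(a)$, and $V'_\mu(a)$ is a subgradient of $V$ at $a-d$. Monotonicity of subgradients gives $|V_\mu'|\le|V'|$, so $V_\mu$ satisfies Assumption 2.1.

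For $\Psi=V_{\mu/2}$ and $d=\mu\Psi'(a)/2$, we have $\Psi(a)=V(a-d)+\mu\Psi'(a)^2/4$. Using this $d$ in the definition of $V_\mu(a)$, and in $V(a)\ge V(a-d)+\Psi'(a)d$, gives
$$V_\mu+\tfrac\mu8(\Psi')^2\le\Psi\le V-\tfrac\mu4(\Psi')^2.\tag{3.5}$$

The next lemma explains the weights. A perturbation of the average can be assigned to its early terms, where the slope of $V$ is small.

**Lemma 3.6 (Weighted average).** *Let $0<\mu\le\ell\mu_n$, $|d|\le\mu G_n$, and $|a_t|\le2\kappa R_t$ for $t\le n$. Then*
$$V\Big(\sum_{t\le n}\omega_{t,n}a_t+d\Big)\le\sum_{t\le n}\omega_{t,n}V(a_t)+\frac{d^2}{2\mu}+\mu G_1^2.$$

*Proof.* Let $k$ be the least index with $|d|\le\mu G_k$, and put $w=\sum_{t\le k}\omega_{t,n}$. Since $j^\theta\le\sum_{t\le j}t^{\theta-1}\le j^\theta/\theta$ for all $j$, we have $w\ge\theta(k/n)^\theta$. By (3.4), $|d|/w\le\ell\mu_kG_k/\theta\le2\kappa R_k$.

Add $d/w$ to each of $a_1,\dots,a_k$ and apply Jensen's inequality. On $[-4\kappa R_k,4\kappa R_k]$ the loss is Lipschitz with constant $2^{-q-1}G_k$, so the shifts cost at most $2^{-q-1}G_k|d|$ in total. For $k=1$ this is at most $\mu G_1^2$. For $k\ge2$ it is at most $G_{k-1}|d|/2\le d^2/(2\mu)$, by the minimality of $k$. □

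Define $\bar u_n=\sum_{t\le n}\omega_{t,n}u_t$ and $U_n=\sum_{t\le n}\omega_{t,n}V(u_t)+\mu_nG_1^2$.

**Lemma 3.7 (Comparison function).** *Let $n/2\le t\le n\le T$ and $f\in B_{R_n}$. Then:*

*(a) $V'(f)(\bar u_n-f)+\frac{\mu_n}2V'(f)^2\le U_n-V(f)$;*

*(b) $PV_{\mu_n}(f)\ge\mathcal E^*-C\epsilon_n$;*

*(c) $\widetilde P_tU_n\le\mathcal E^*+C\epsilon_n$ with probability at least $1-e^{-2\ell}$.*

*Proof.* Because $\alpha\le\theta$,
$$PU_n-\mathcal E^*\lesssim n^{-\theta}\sum_{j\le n}j^{\theta-\alpha-1}+n^{-\theta}\lesssim\ell n^{-\alpha}.$$
Lemma 3.6 gives $V(\bar u_n+d)\le U_n+d^2/(2\mu_n)$ whenever $|d|\le\mu_nG_n$.

For (a), take $d=\mu_nV'(f)$ and use $V(\bar u_n+d)\ge V(f)+V'(f)(\bar u_n+d-f)$.

For (b), take $d=\mu_nV'_{\mu_n}(f)$. Then
$$2V\big(\tfrac{f+\bar u_n}2\big)\le V(f-d)+V(\bar u_n+d)\le V_{\mu_n}(f)+U_n,$$
and the left side has $P$-integral at least $2\mathcal E^*$.

For (c), let $H=R_n^2/\mu_n$ and $W=U_n-V(\bar u_n)$. By (3.4), $0\le U_n\lesssim1+R_nG_n\lesssim H$. Part (a) with $f=\bar u_n$ gives $W\ge\mu_nV'(\bar u_n)^2/2$, and convexity gives $V(\bar u_n)\le|V|_0+\kappa R_n|V'(\bar u_n)|$. Hence $U_n^2\lesssim1+HW$.

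Since $PW\lesssim\ell n^{-\alpha}\lesssim H/n$ and $\alpha\le\frac12$, it follows that $PU_n^2\lesssim H^2/n$. Bernstein's inequality for the independent variables $\int U_n(z,z_j)\,d\rho(z)$ now gives $(\widetilde P_t-P)U_n\lesssim\ell H/n\lesssim\epsilon_n$ with the stated probability. □

For $n/2\le t\le n\le T$, put $\Psi_n=V_{\mu_n/2}$ and $\Gamma_{t,n}=\Gamma_t(\Psi_n,\mu_n/8,R_n)$. Lemma 3.3 and (3.4) give $\|\Gamma_{t,n}\|_{L^{2\ell}}\lesssim\epsilon_n$. By (3.5),
$$PV_{\mu_n}(f)+\tfrac{\mu_n}8\widetilde P_t\Psi_n'(f)^2\le\widetilde P_tV(f)+\Gamma_{t,n}\qquad(f\in B_{R_n}).\tag{3.6}$$

*Proof of part (I).* Working backwards from $T$, partition $\{1,\dots,T\}$ into at most $2\ell$ blocks $(s,n]$ with $s=\lfloor n/2\rfloor$. If $c$ is small, then $\eta_t\kappa^2\le\mu_n/2$ on each block.

*Step 1: the event $\Omega$.* For $t\in(s,n]$, let $\chi_t=\mathbf 1\{f_t\in B_{R_n}\}$ and
$$X_t=\chi_t\widehat P_t\big[v_t(\bar u_n-f_t)+\tfrac12\eta_t\kappa^2v_t^2\big],\qquad \lambda_t=\frac{\eta_t}{\eta_n}\cdot\frac{\mu_n}{72\kappa^2R_n^2}.$$
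By (3.4), $|X_t|\le3\kappa R_n\chi_t\widehat P_t|v_t|$ and $\lambda_t|X_t|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$, and then Lemma 3.7(a), we get
$$\log\mathbb E[e^{\lambda_tX_t}\mid\mathcal F_t]\le\lambda_t\chi_t\widetilde P_t\big[v_t(\bar u_n-f_t)+\tfrac{\mu_n}2v_t^2\big]\le\lambda_t\chi_t\widetilde P_t[U_n-V(f_t)].$$
Apply the maximal inequality for nonnegative supermartingales. With probability at least $1-e^{-2\ell}$, for all $m\in(s,n]$,
$$\sum_{s<t\le m}\eta_tX_t\le\sum_{s<t\le m}\eta_t\chi_t\widetilde P_t[U_n-V(f_t)]+Cn\eta_n\epsilon_n.\tag{3.7}$$
By Markov's inequality, $\Gamma_{t,n}\le C\epsilon_n$ also holds with probability at least $1-e^{-2\ell}$. Let $\Omega$ be the event that this bound, (3.7) and Lemma 3.7(c) hold throughout every block. Its complement has probability at most $3Te^{-2\ell}\le\delta$.

*Step 2: norms and envelope errors.* Work on $\Omega$, and put $e_t=(PV_{\mu_n}(f_t)-\mathcal E^*)_+$ for $t\in(s,n]$. If $f_t\in B_{R_n}$, then (3.6) and Lemma 3.7(b),(c) give $\widetilde P_t[U_n-V(f_t)]\le-e_t+C\epsilon_n$. So, as long as $f_{s+1},\dots,f_m\in B_{R_n}$, (3.1) and (3.7) imply
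$$\|f_{m+1}-\bar u_n\|_K^2+2\eta_n\sum_{s<t\le m}e_t\le\|f_{s+1}-\bar u_n\|_K^2+C\eta_1\ell^{2q+5}n^{2\gamma}.\tag{3.8}$$
For small $c$ the last term is at most $n^{2\gamma}$, and then $\|f_{m+1}\|_K\le\|f_{s+1}\|_K+c_0n^\gamma$.

By induction on $t$, if $(s,n]$ is the $i$-th block from the left, then $\|f_t\|_K\le ic_0n^\gamma\le R_n/2\le R_t$ for $s<t\le n+1$. So (3.8) holds with $m=n$, and $\sum_{s<t\le n}e_t\lesssim R_n^2/\eta_n$. Since $V_{\mu_t}\le V_{\mu_n}$ on the block,
$$\sum_{t\le T}\omega_{t,T}\big(PV_{\mu_t}(f_t)-\mathcal E^*\big)\lesssim T^{-\theta}\sum_{\text{blocks}}\frac{\ell^2}{\eta_1}n^{\theta-\alpha}\lesssim\frac{\ell^3}{\eta_1}T^{-\alpha}.\tag{3.9}$$

*Step 3: removing the envelope.* Put $d_t=\mu_tV'_{\mu_t}(f_t)$, $a_t=f_t-d_t$, $d=\sum_t\omega_{t,T}d_t$ and $\mu=\sum_t\omega_{t,T}\mu_t$. Then $|a_t|\le2\kappa R_t$, $\mu\le\ell\mu_T$ and $|d|\le\mu G_T$. By Cauchy–Schwarz, $d^2/\mu\le\sum_t\omega_{t,T}d_t^2/\mu_t$. Lemma 3.6 therefore gives
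$$V(\bar f_T)\le\sum_{t\le T}\omega_{t,T}V_{\mu_t}(f_t)+\ell T^{-\theta}.$$
Integrating and applying (3.9) proves (I). □

*Proof of part (II).* We first show that
$$|V'(a)|\lesssim1+|\Psi_n'(a)|\qquad\text{for }|a|\le\kappa R_n.\tag{3.10}$$
This is clear for $|a|\le1$. Otherwise $|a|^{q-1}\le(2\kappa R_1)^qn^\theta$, so $d=\mu_n\Psi_n'(a)/2$ satisfies $|d|\le\mu_nc_q|a|^q\le|a|/8$. Thus $a/2$ lies strictly between $0$ and $a-d$, and $V'(a/2)$ lies between $V'(0)$ and $\Psi_n'(a)$. Now (2.2) gives (3.10).

For $f\in B_{R_n}$ and $n/2\le t\le n$, write $J=(P+\widetilde P_t)V'(f)^2$ and $E=|(P-\widetilde P_t)V(f)|$. Combining (3.5), (3.6), (3.10) and Lemma 3.7(b) gives
$$\mu_nJ\lesssim\mathcal A(f)+E+\epsilon_n+\Gamma_{t,n}.$$
Let $\sigma=c_1/\ell$, with $c_1$ small. By definition, $E\le\sigma\mu_nJ+\Gamma_t(V,\sigma\mu_n,R_n)$, and the last term has mean $O(\epsilon_n/\sigma)$ by Lemma 3.3. Hence, for every random $f\in B_{R_n}$,
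$$\mathbb E[E+\sigma\mu_nJ]\lesssim\sigma\,\mathbb E\mathcal A(f)+\epsilon_n/\sigma.\tag{3.11}$$
Once $c_1$ is fixed, we take $c$ so small that $\eta_t\le\sigma\mu_n$ for $n/2\le t\le n$.

Let $(g_t)$ follow Algorithm 1, except that $g_{t+1}$ is projected onto $B_{R_{t+1}}$. This sequence satisfies (3.1) for all $u\in B_{R_{t+1}}$, and $g_T=f_T$ on $\Omega$ by Step 2. Put $M=\max_{n\le T}n^\alpha\mathbb E\mathcal A(g_n)<\infty$. By (3.11), Proposition 3.5 applies for each $n\le T$ with $b\lesssim\sigma Mn^{-\alpha}+\epsilon_n/\sigma$. Thus
$$M\le C\big(\ell^2/\eta_1+c_1M+\ell^{2q+7}/c_1\big),$$
with $C$ independent of $c_1$. Choosing $c_1\le1/(2C)$ gives $M\lesssim\ell^2/\eta_1$. Finally, $\mathbb E[\mathcal A(f_T)\mathbf 1_\Omega]\le\mathbb E\mathcal A(g_T)\le MT^{-\alpha}$. □

### 3.6 Proof of Theorem 2.7

In every example $r(y,y')=y$, and the kernel depends only on the first member of each pair. Algorithm 1 is then the ordinary stochastic subgradient method. We repeatedly use the following bound, valid when a minimizer $f^*$ of $\mathcal E$ lies in $\mathcal H_K$:
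$$\mathcal D(\lambda)\le\min\{\mathcal A(0),\lambda\|f^*\|_K^2\}\le\mathcal A(0)^{1-\beta}\|f^*\|_K^{2\beta}\lambda^\beta.\tag{3.12}$$
Three of the examples have a single input, $K=1$, labels in $\{0,1\}$, and
$$V(0,a)=\epsilon(1-a/R)_+,\qquad V(1,a)=\frac{|a|^{q+1}}{q+1},\qquad\epsilon\le1\le R.\tag{3.13}$$
For these, $\mathcal E(0)\le\epsilon$ and a minimizer lies in $[0,R]$. So they belong to $\mathcal P_{q,\beta}$ whenever $\epsilon^{1-\beta}R^{2\beta}\le1$.

*Proof of part (I).*

*Slow progress.* Let $S=2\sum_{t<T}\eta_t$. Use (3.13) with $y=0$ always, $\epsilon=S^{-\beta}$ and $R=S^{(1-\beta)/2}$. Then $f_T\le S\epsilon/(2R)=R/2$, so $\mathcal A(f_T)\ge\epsilon/2\asymp T^{-\alpha}$.

*Divergence.* Let $\theta<\frac{q-1}{q+1}$ and $n=\lfloor T/2\rfloor$. Use (3.13) with equally likely labels, $\epsilon=1$ and $R^2=\sum_{t\le n}\eta_t$. The minimizer is $R^{-1/q}\le1$, so the problem lies in $\mathcal P_{q,\beta}$ by (3.12).

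With probability $2^{1-T}$, we have $y_1=\dots=y_n=0$ and $y_{n+1}=\dots=y_{T-1}=1$. Then $f_{n+1}=R$, and afterwards $f_{t+1}=f_t(1-\eta_t|f_t|^{q-1})$. Since $\eta_TR^{q-1}\to\infty$, each later step multiplies $|f_t|$ by at least $4$. Hence $|f_T|\ge2^{T-2}$ and $\mathbb E\mathcal A(f_T)\gtrsim2^{qT}$.

*A large final step.* We now obtain the term $T^{-\theta+2q\gamma}$. One coordinate will carry the iterate close to a steep part of the loss. A second coordinate will use the decreasing stepsize as a clock, so that this part can first be reached at time $T-1$.

In $\mathbb R^2$, let $x_\pm=e_1\pm2e_2$, and use the kernel $\langle x,u\rangle/5$. The five examples
$$(e_1,1),\quad(e_2,2),\quad(e_2,3),\quad(x_+,4),\quad(x_-,5)$$
are equally likely. Write $f_t=\langle w_t,\cdot\rangle$ with $w_t=(a_t,b_t)$, and put $\tau_t=\eta_t/5$. Then $w_{t+1}=w_t-\tau_tV'_-(y_t,\langle w_t,x_t\rangle)x_t$. Set
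$$W=\lceil T^{(2+\theta)/3}\rceil,\qquad\varepsilon=3W/T,\qquad\tau=\tau_{T-3W},\qquad R=c_2T^\gamma,$$
$$s=\frac{5R}{\sum_{t<T-W}\tau_t},\qquad h=s\tau,\qquad h'=\frac{s(\tau_{T-4}+\tau_{T-3})}2,$$
and define
$$V(1,a)=s(R-a)_+,\qquad V(2,a)=\int_0^a\min\{v_+/\tau,\,2s\}\,dv,\qquad V(3,a)=s(h'-a)_+,$$
$$V(4,a)=V(5,a)=R^q\big(a-R-\tfrac72h\big)_+.$$

Here $s\asymp RT^{\theta-1}$, so $s\to0$ and $sR\to0$. Thus Assumption 2.1 holds with unit constants for large $T$. Let $b^*\in[0,h']$ minimize $V(2,\cdot)+V(3,\cdot)$. Then $w^*=(R,b^*)$ minimizes the conditional error at every input. We have $\mathcal E^*\le sh$, $\|f^*\|_K^2\le10R^2$ and $\mathcal A(0)\le sR$. By (3.12), the problem lies in $\mathcal P_{q,\beta}$ if the constant $c_2$ is small.

Fix an integer $k>3/(1-\theta)$. Consider first the trajectory that ignores labels 4 and 5.

The first coordinate equals $s\sum_{j<t}\tau_j\mathbf 1\{y_j=1\}$ until it exceeds $R$, and is constant afterwards. This sum has mean $R$ at $t=T-W$ and standard deviation $O(sT^{(1-\theta)/2})$. At $t=T-2W$ and $t=T-k-3$, its mean differs from $R$ by order $sT^{2(1-\theta)/3}$. By Chebyshev's inequality, with probability tending to one,
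$$a_t\le R-4s\tau_1\ \ (t\le T-2W),\qquad R<a_t\le R+h\ \ (t\ge T-k-3).\tag{3.14}$$

The second coordinate always satisfies $|b_t|\le2s\tau_1$. For $T-3W\le t\le T$ we have $(1-\varepsilon)\tau\le\tau_t\le\tau$, and the labels act as follows.

- Label 2 fixes $b<0$, maps $b\in[0,2h]$ into $[0,\varepsilon b]$, and lowers $b>2h$ by an amount in $[h,2h]$.
- Label 3 adds $s\tau_t\in[(1-\varepsilon)h,h]$ if $b\le h'$, and fixes $b$ otherwise.

So $[0,2h]$ is invariant, and it is entered after $O(T^\theta)$ occurrences of each of these labels. One more label 2 puts $b_t$ in
$$\mathcal J=[0,2\varepsilon h]\cup(h',(1+2\varepsilon)h].$$
Since $W/T^\theta\to\infty$, this happens before time $T-2W$ with probability tending to one. As $s\tau_t>h'$ for $t\le T-4$, the coordinate then stays in $\mathcal J$ through time $T-3$.

These events depend only on labels before time $T-k-3$. Require in addition that the labels at times $T-k-3,\dots,T-1$ be $2,\dots,2,3,3,4$. The combined event has probability at least $5^{-k-3}/2$.

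On this event, $0\le b_{T-3}\le2\varepsilon^kh=o(h/T)$, while $h'-s\tau_{T-3}\asymp h/T$. Hence $b_{T-2}\le h'$, so label 3 acts twice and $b_{T-1}\in[2(1-\varepsilon)h,2h]$.

For $t\le T-2$, (3.14) and the bounds on $b_t$ give $a_t+2|b_t|<R+\frac72h$. Labels 4 and 5 therefore have no effect at these times, and the true trajectory agrees with this one through $w_{T-1}$. At time $T-1$ we have $\langle w_{T-1},x_+\rangle>R+\frac72h$, so $w_T=w_{T-1}-\tau_{T-1}R^qx_+$. Since $\langle x_+,x_-\rangle=-3$,
$$\langle w_T,x_-\rangle\ge R-4h+3\tau_{T-1}R^q.$$
As $s=o(R^q)$, the example with label 5 gives $\mathcal A(f_T)\gtrsim\tau_{T-1}R^{2q}\asymp T^{-\theta+2q\gamma}$.

*Combining the examples.* If $1-\theta\le1/m_1$, the first example gives the bound $cT^{-\beta/m_1}$. If $1-\theta>2/(q+1)$, the second applies. In the remaining case $m_1=1+\beta+q(1-\beta)$, and
$$-\theta+2q\gamma=(1-\theta)(m_1-\beta)-1>-\beta/m_1.\qquad\square$$

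*Proof of part (II).* We use the standard Assouad and two-point arguments [13], one for each branch of $m_*$.

First let $d=\lfloor T^{(1-\beta)/(1+\beta)}\rfloor$ and $\epsilon=\frac14\sqrt{d/T}$. Take $x$ uniform on $\{1,\dots,d\}$, the kernel $\mathbf 1\{x=u\}$, and the hinge loss. For $\sigma\in\{\pm1\}^d$, let $y=\pm1$ have conditional mean $\epsilon\sigma_x$. Then $f^*=\sigma$, $\|f^*\|_K^2=d$ and $\mathcal A(0)=\epsilon$, so the problem lies in $\mathcal P_{q,\beta}$ by (3.12).

By Jensen's inequality we may assume that $\hat f(x,x')$ does not depend on $x'$. The conditional excess error at $x$ is at least $\epsilon$ when $\sigma_x\hat f(x)\le0$. Flipping one sign changes the law of the sample by Kullback–Leibler divergence at most $3T\epsilon^2/d=3/16$, hence by total variation less than $1/2$. Averaging over $\sigma$ gives $\mathbb E\mathcal A(\hat f)\ge\epsilon/4\asymp T^{-\beta/(1+\beta)}$.

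Next let $m=\beta+(q+1)(1-\beta)/2$. Use (3.13) with $\epsilon=T^{-\beta/m}$ and $R=T^{(1-\beta)/(2m)}$. Then $\epsilon^{1-\beta}R^{2\beta}=1$ and $R^{q+1}=T\epsilon$. Let label 1 have probability $0$ under $\rho_0$ and $k/T$ under $\rho_1$, where $k=(q+1)2^{q+2}$.

An output $a\le R/2$ has excess error at least $\epsilon/2$ under $\rho_0$. An output $a>R/2$ has excess error at least $2\epsilon-\epsilon$ under $\rho_1$. For $T\ge2k$, the sample with all labels $0$ has probability at least $e^{-2k}$ under both laws. So one of the two expected errors is at least a constant times $T^{-\beta/m}$. Since $m_*=\max\{1+\beta,m\}$, the proof is complete. □

## 4 Conclusion

For every $(q,\beta)$, the best worst-case exponent of the last iterate with stepsizes $\eta_1t^{-\theta}$, $0<\theta<1$, is $\beta/m_1$. The minimax exponent is $\beta/m_*$. The two agree exactly when $q=0$, or when $\beta=1$ and $q\le3$. In all other cases, weighted averaging gains a power of $T$.

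We have not optimized the logarithmic factors. The optimal $\theta$ depends on $\beta$, and in Theorem 2.6 the initial stepsize also depends on $c_\beta$ and $\log(T/\delta)$. Attaining these exponents without such tuning is not addressed here.

## A Appendix for Proving Lemma 3.3

Both $P$ and $\widetilde P_t$ integrate the first example $z$ against $\rho$. Move this integral outside the supremum and apply Minkowski's inequality. It then suffices to treat a fixed $z$, for which the pairs $\xi_j=(z,z_j)$ are independent and identically distributed.

By Jensen's inequality, we may replace the population means by means over an independent copy of the sample. Exchanging $\xi_j$ with its copy leaves the quadratic term unchanged. Symmetrization therefore bounds the $L^p$ norm in question by
$$\frac2t\Big\|\sup_{f\in B_R}\big(|X_f|-\nu s_f^2\big)_+\Big\|_{L^p},\qquad X_f=\sum_{j<t}\sigma_j\Psi(f)(\xi_j),\qquad s_f^2=\sum_{j<t}\Psi'(f)(\xi_j)^2,\tag{A.1}$$
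where the $\sigma_j$ are independent random signs.

Condition on the $\xi_j$, and let $|f|_\infty=\max_j|f(\xi_j)|$. We may restrict $f$ to the span of the corresponding $t$ kernel sections. The dual Sudakov inequality [7, Section 3.3] states that the Euclidean unit ball has log covering number $O((\mathbb E\|g\|/\varepsilon)^2)$ at scale $\varepsilon$ in any norm, where $g$ is standard Gaussian. Here $\mathbb E|g|_\infty\le\kappa\sqrt{2\log(2t)}$. Together with the volume bound, this gives
$$\log\mathcal N(B_R,|\cdot|_\infty,\varepsilon)\lesssim\min\Big\{\frac{R^2\log(et)}{\varepsilon^2},\ t\log\Big(1+\frac{2\kappa R}\varepsilon\Big)\Big\}.$$
Splitting the integral at $\varepsilon=R/\sqrt t$, we get $\int_0^{2\kappa R}\sqrt{\log\mathcal N}\,d\varepsilon\lesssim R\log^{3/2}(et)$.

For $s\ge2c_q\sqrt t$, the set $F(s)=\{f\in B_R:s_f\le s\}$ contains $0$. Convexity gives $|\Psi(a)-\Psi(b)|\le(|\Psi'(a)|+|\Psi'(b)|)|a-b|$. So on $F(s)$, the increments of $X_f$ are sub-Gaussian for the metric $2s|\cdot|_\infty$.

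The tail form of Dudley's inequality [15, Theorem 8.1.6] bounds the $L^p$ norm of the oscillation of such a process by a constant times the sum of its entropy integral and $\sqrt p$ times its diameter. Also $\|X_0\|_{L^{3p}}\lesssim\sqrt{pt}$. With $H=Rp^{3/2}$, we obtain
$$\Big\|\sup_{f\in F(s)}|X_f|\Big\|_{L^{3p}}\lesssim sH.$$

Put $s_*=2c_q\sqrt t+H/\nu$ and $Y_i=\sup_{F(2^is_*)}|X_f|$. Since $(x-y)_+\le x^3/y^2$ for $x\ge0$ and $y>0$,
$$\sup_{f\in B_R}\big(|X_f|-\nu s_f^2\big)_+\le Y_0+\sum_{i\ge1}\frac{Y_i^3}{(\nu4^{i-1}s_*^2)^2}.$$
The right side has $L^p$ norm at most a constant times
$$s_*H+\frac{H^3}{\nu^2s_*}\lesssim\sqrt t\,H+\frac{H^2}\nu\lesssim t\nu+\frac{H^2}\nu.$$
Substituting this in (A.1) proves the lemma. □
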